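# The Projected Gradient Method with a Growing Radius Attains the Algorithmic Threshold for Gaussian Polynomial Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares over the unit sphere of $\mathbb R^n$ for $m$ independent isotropic Gaussian polynomial equations of fixed degree, where $m/n\to\alpha\in(0,1]$. The best known algorithm, due to Montanari and Subag, combines message passing with repeated eigenvector computations. We prove that the projected gradient method with a small constant step parameter reaches the same residual, provided that its sphere is inflated at a logarithmic pace. The method is deterministic, and its starting point is any unit vector independent of the data. The result is asymptotic: first $n$, and then the number of iterations, tends to infinity. No method confined to the span of boundedly many gradients does better. When the threshold residual is zero, the method finds an approximate global solution in a number of iterations that does not depend on $n$. The main step shows that the iterates satisfy a second-order condition on average, although no noise is added to them.

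## 1 Introduction

The *random nonlinear least squares problem* is

$$\min\left\{f(x):=\tfrac12\|F(x)\|^2:\ x\in\mathbb R^n,\ \|x\|=1\right\},\tag{LS}$$

with

$$F_i(x):=\frac1{\sqrt n}\sum_{p=0}^{\bar p}\sqrt{\xi_p}\sum_{j_1,\dots,j_p=1}^n G^{(p)}_{i,j_1,\dots,j_p}x_{j_1}\cdots x_{j_p},\qquad i=1,\dots,m,$$

where the coefficients $G^{(p)}_{i,j_1,\dots,j_p}$ are independent standard Gaussians. Throughout, $\xi(q):=\sum_p\xi_pq^p$ is a fixed polynomial of degree $\bar p\ge2$ with nonnegative coefficients, and $m/n\to\alpha\in(0,1]$.

If $F$ were affine, (LS) would be a trust region subproblem with an equality constraint. For the subproblem over a ball, Beck and Vaisbourd [2] showed that eigenvector computations can be dispensed with: a properly initialized projected gradient method ends up satisfying the second-order optimality condition by itself. Rates for gradient methods were given in [3].

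It is natural to ask whether gradients can replace eigenvectors beyond the quadratic case. For general functions the known answers are weaker. A random start avoids strict saddle points in the limit [9], but escaping them may take exponential time [5]. The efficient guarantee of [7] relies on injected noise. So does the dimension-free analysis of Gaussian landscapes in [13], which leaves the noise-free case open [13, Remark 1.5].

Problem (LS) is a sharp test of this question, because the value to aim for is known. Montanari and Subag [10] gave an algorithm that begins with approximate message passing and then moves outward along extreme eigenvectors of the Hessian, following Subag [14]. Its squared residual is the number $u(1)$ defined in Subsection 2.1. In [11] they proved a matching hardness result for algorithms that are Lipschitz in the data. Their guarantee for gradient descent [10] yields exact zeros, but in a much smaller range. For $\xi(q)=\xi_0+q^p$ it does not cover $\alpha\xi_0\gg1/\log p$, whereas $u(1)=0$ as soon as $\alpha\xi_0\le4(1-\alpha)(p-1)/p$.

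We close this gap for approximate solutions. For all sufficiently small $h>0$, the iteration

$$x^{k+1}=\frac{x^k-h\nabla f(r_kx^k)}{\|x^k-h\nabla f(r_kx^k)\|},\qquad r_k=\frac{\log k}{\log K},$$

satisfies $\|F(x^K)\|^2\to u(1)$ in probability, as $n\to\infty$ and then $K\to\infty$ (Theorem 4.1). We do not obtain a rate in $K$, and we do not claim exact zeros. When $u(1)>0$, we do not claim that it is the global minimum.

The difficulty is that the iterates might drift along a long path of approximate saddle points, whose unstable directions keep turning. We exclude this by estimating the sensitivity of $x^k$ to the starting point in two ways. Slow motion forces the sensitivity to grow subexponentially. Negative curvature forces it to grow exponentially, however long the path is, as long as the sum of the *squared* step lengths is small.

Several ideas are borrowed. The first estimate adapts Yomdin's use of high derivatives [17], and the second uses the convex weights of Carleman estimates [6]. Our limit problem extends Trotter's tridiagonalization [15] by Gaussian conditioning as in [1]. It is related to the tree expansions of [8] and to the Fock space models of [16]. Equation (3.4) is a response equation of the kind introduced in [4]. Moving outward from the origin is the idea of [14], and slowly growing scales appear in the non-rigorous analysis of gradient flow in [12]. The proofs do not rely on results from these works.

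Section 2 defines the threshold, replaces (LS) by a deterministic limit problem, and derives a lower bound for span methods. Section 3 proves two estimates, one for small radii (the "easy case") and one for the remaining radii (the "hard case"). Section 4 applies them to the projected gradient method.

**Notation.** All Hilbert spaces are real. We write $A^*$ for the adjoint, $\|A\|$ for the operator norm, and $D$ for the derivative. The space $\mathrm{Sym}^pX$ consists of the symmetric $p$-tensors over $X$, and $X\ominus Y$ is the orthogonal complement of $Y$ in $X$. Constants $C,c>0$ may change between occurrences, and never depend on $n$ or on the iteration count.

## 2 Mathematical Preliminaries

### 2.1 The Threshold and the "Easy Case"

For $s,\beta\ge0$ let

$$\mu(s,\beta):=\inf_{w>0}\left\{w+\frac sw-\frac{\alpha\beta w}{w+\beta}\right\}.\tag{2.1}$$

This function is continuous and nondecreasing in $s$. It satisfies $\mu(t^2s,t\beta)=t\mu(s,\beta)$ for $t\ge0$, and

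$$2\sqrt{(1-\alpha)s}\le\mu(s,\beta)\le2\sqrt s.\tag{2.2}$$

Put

$$\chi(q):=\frac{q\xi'(q)}{\xi(q)}+\frac{q\xi''(q)}{\xi'(q)}.$$

Both summands are nondecreasing on $(0,1]$. A squared radius $q\in(0,1]$ is called *easy* if $\chi(q)<1$ and $q\xi'(q)<\alpha\xi(q)$. Let $q_*$ be the supremum of the easy values, with $q_*=0$ if there are none. Define the continuous function $u:[0,1]\to[0,\infty)$ by

$$\begin{aligned}u(q)&=\big(\sqrt{\alpha\xi(q)}-\sqrt{q\xi'(q)}\big)^2,&&q\le q_*,\\ u'(q)&=-\mu\big(u(q)\xi''(q),\xi'(q)\big),&&q>q_*.\end{aligned}\tag{2.3}$$

The solution exists and is unique, since the right-hand side is continuous, nonincreasing in $u$, and zero at $u=0$. Up to normalization, this is the curve of [10]. For $\xi(q)=\xi_0+q^p$ we have $q_*=0$, and (2.2) gives the sufficient condition for $u(1)=0$ stated in the introduction.

### 2.2 The Limit Problem

Fix a Euclidean space $\mathcal X_0$ of dimension $d\ge2$, and set $\mathcal Y_{-1}=\{0\}$. With all sums restricted to those $p$ for which $\xi_p>0$, define

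$$\mathcal Y_k:=\bigoplus_{p\ge0}\mathrm{Sym}^p\mathcal X_k,\qquad \mathcal X_{k+1}:=\mathcal X_0\oplus\bigoplus_{p\ge1}\big(\mathrm{Sym}^{p-1}\mathcal X_k\otimes\mathcal Y_k\big).$$

These finite-dimensional spaces increase with $k$. Let $\mathcal X$ and $\mathcal Y$ be the completions of their unions. The maps

$$\Psi(x):=\bigoplus_p\sqrt{\alpha\xi_p}\,x^{\otimes p}\in\mathcal Y,\qquad\Phi(x,y):=\bigoplus_{p\ge1}\sqrt{p\xi_p}\,x^{\otimes(p-1)}\otimes y\in\mathcal X\ominus\mathcal X_0$$

satisfy

$$\langle\Psi(x),\Psi(x')\rangle=\alpha\xi(\langle x,x'\rangle),\qquad\langle\Phi(x,y),\Phi(x',y')\rangle=\xi'(\langle x,x'\rangle)\langle y,y'\rangle.\tag{2.4}$$

Define $F_\infty:\mathcal X\to\mathcal Y$ by

$$\langle y,F_\infty(x)\rangle=\langle y,\Psi(x)\rangle-\langle x,\Phi(x,y)\rangle,\tag{2.5}$$

and let $f_\infty:=\frac12\|F_\infty\|^2$. On the unit ball, each derivative of these polynomials is bounded in terms of $\xi$ alone. Moreover, $F_\infty(\mathcal X_k)\subseteq\mathcal Y_k$ and $\nabla f_\infty(\mathcal X_k)\subseteq\mathcal X_{k+1}$.

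**Lemma 2.1.** *Fix $K$ and a linear isometry $U:\mathcal X_0\to\mathbb R^n$ independent of $F$. For large $n$, there are an isometric extension $U:\mathcal X_{K+1}\to\mathbb R^n$ and an isometry $V:\mathcal Y_K\to\mathbb R^m$, both random, with the following properties.*

*(a) For $k\le K$, $x\in\mathcal X_k$ and $y\in\mathcal Y_k$, we have $F(Ux)\in V\mathcal Y_k$ and $DF(Ux)^*Vy\in U\mathcal X_{k+1}$.*

*(b) The coefficients of the polynomial $V^*F(U\,\cdot)$ on $\mathcal X_K$ converge in probability to those of $F_\infty$.*

*Proof.* Write $\langle y,F(x)\rangle=n^{-1/2}\langle G,\bigoplus_p\sqrt{\xi_p}\,x^{\otimes p}\otimes y\rangle$, where $G$ is a standard Gaussian vector in $\bigoplus_p\mathrm{Sym}^p\mathbb R^n\otimes\mathbb R^m$. Suppose that $U$ has been defined on $\mathcal X_k$ and $V$ on $\mathcal Y_{k-1}$. We identify these spaces with their images and reveal two blocks of $G$.

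The first is the component in $(\mathcal Y_k\ominus\mathcal Y_{k-1})\otimes(\mathbb R^m\ominus\mathcal Y_{k-1})$, the first factor being read as symmetric tensors over $\mathcal X_k$. Regard it as a map from the first factor to the second, and extend $V$ by its isometric polar factor.

The second is the component in $(\mathcal X_{k+1}\ominus\mathcal X_k)\otimes(\mathbb R^n\ominus\mathcal X_k)$. This space is embedded isometrically by $(a\otimes y)\otimes v\mapsto\sqrt p\,\mathrm{Sym}(a\otimes v)\otimes y$ for $a\in\mathrm{Sym}^{p-1}\mathcal X_k$. Extend $U$ by minus the polar factor of this block. Property (a) follows by induction.

Each block lies in a subspace that is determined by the previous blocks and is orthogonal to their subspaces. It is therefore conditionally standard Gaussian. It has boundedly many columns, and $m-O(1)$ or $n-O(1)$ rows. After division by $\sqrt n$, the two blocks thus equal $\sqrt\alpha\,V+o(1)$ and $-U+o(1)$ in probability.

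Let $x_k$ and $y_k$ denote projections onto $\mathcal X_k$ and $\mathcal Y_k$. Up to $o(1)$, the two blocks contribute to $\langle Vy,F(Ux)\rangle$ the amounts

$$\langle y,\Psi(x_k)-\Psi(x_{k-1})\rangle\quad\text{and}\quad-\langle x,\Phi(x_k,y_k)-\Phi(x_{k-1},y_{k-1})\rangle,$$

where terms with index $-1$ are omitted. These sum to (2.5). The unrevealed part of $G$ is conditionally standard Gaussian, so it contributes $O(n^{-1/2})$ in probability to each of the finitely many coefficients. □

### 2.3 A Lower Bound for Span Methods

A *span method* maintains subspaces $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$. Initially $Y=\{0\}$, and $X$ is spanned by at most $d$ vectors independent of $F$. In each round the method picks $x\in X$ and adds $F(x)$ to $Y$, then picks $y\in Y$ and adds $DF(x)^*y$ to $X$. It outputs a unit vector of $X$. All choices may depend on $F$ in any way.

The next result is the counterpart for this class of the hardness theorem in [11]. We include a short proof.

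**Theorem 2.2.** *Every unit vector $x\in\mathcal X$ satisfies $\|F_\infty(x)\|^2\ge u(1)$. Consequently, for fixed $d$, $K$ and $\varepsilon>0$, the output $x$ of any span method with $K$ rounds satisfies $\|F(x)\|^2\ge u(1)-\varepsilon$ with probability tending to one.*

*Proof.* The second claim follows from the first and Lemma 2.1. For the first, assume that $u(1)>0$. Then either $q_*=1$, or $\chi(q_*)=1$ with $q_*>0$, or $q_*=0=\xi_1$.

For $q>q_*$, let $w(q)$ attain the infimum defining $\mu(u\xi'',\xi')$, so that

$$\frac{u\xi''}{w^2}+\frac{\alpha\xi'^2}{(w+\xi')^2}=1.\tag{2.6}$$

If $q_*>0$, put $w(q_*)=(u(q_*)\xi'(q_*)/q_*)^{1/2}$. The left-hand side of (2.6) then equals $\chi(q_*)$ at $q_*$, so $w$ is continuous there. If $q_*=0$, then $w\ge\sqrt{u\xi''}$ shows that $\xi''/w$ is bounded and that $\xi'/w\to0$ as $q\to0$. Define

$$a(q)=\exp\Big(-\int_q^1\frac{\xi''}w\Big),\qquad b=aw,\qquad c=\frac{b}{w+\xi'},$$

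and extend $b$ and $c$ as constants to $[0,q_*]$. Let $d\xi$ include an atom $\xi_0$ at $0$, and put $Y(q)=\alpha\int_0^qc^2d\xi$ and $Z=\xi'Y$. On $[q_*,1]$,

$$Y=a^2u,\qquad Z=\int_0^qb^2,\qquad\alpha\int_0^qc\,d\xi-\int_0^qb=au.\tag{2.7}$$

Indeed, these identities hold at $q_*$ by substitution, and the derivatives agree by (2.3) and (2.6).

The function $b$ is nondecreasing. To see this, note that $1/c=1/a+\xi'/b$ gives $c'=\xi'c^2b'/b^2$. Differentiating $b^2=\xi''Y+\alpha\xi'^2c^2$ then yields

$$2bb'\Big(1-\frac{\alpha\xi'^3}{(w+\xi')^3}\Big)=(\xi''Y)'+2\alpha\xi'\xi''c^2\ge0.$$

By density, we may take $x$ in some $\mathcal X_K$. Let $q_k=\|x_k\|^2$, and let $c_k$ be the $d\xi$-average of $c$ over $(q_{k-1},q_k]$, or over $[0,q_0]$ if $k=0$. Set $y=\sum_kc_k(\Psi(x_k)-\Psi(x_{k-1}))$. The summands are orthogonal, so

$$\langle y,\Psi(x)\rangle=\alpha\int_0^1c\,d\xi,\qquad\|y_k\|^2\le Y(q_k),\qquad Z_k:=\|\Phi(x_k,y_k)\|^2\le Z(q_k).$$

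The components of $x$ and $\Phi(x,y)$ in $\mathcal X_{k+1}\ominus\mathcal X_k$ have squared norms $q_{k+1}-q_k$ and $Z_k-Z_{k-1}$, where $Z_{-1}=0$. Therefore

$$2\langle x,\Phi(x,y)\rangle\le\sum_k\Big[b(q_k)(q_{k+1}-q_k)+\frac{Z_k-Z_{k-1}}{b(q_k)}\Big]\le\int_0^1b+\int_0^1\frac{dZ}b=2\int_0^1b.$$

Here $dZ$ includes an atom $Z(0)$ at $0$, and the second inequality uses summation by parts and the monotonicity of $b$. If $b(0)=0$, use $b+\varepsilon$ and let $\varepsilon\to0$.

By (2.7), $\langle y,F_\infty(x)\rangle\ge u(1)$ and $\|y\|^2\le u(1)$. The Cauchy–Schwarz inequality completes the proof. □

## 3 Two Estimates

### 3.1 Stationary Points – the "Easy Case"

At an easy radius, stationarity leaves only two possible nonzero values for the residual.

**Theorem 3.1 ("easy case").** *Let $q=\|x\|^2$ be easy and let $y=F_\infty(x)\ne0$. Let $\zeta$ be the norm of the component of $\nabla f_\infty(x)$ orthogonal to $x$. Then for one of the two signs,*

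$$\Big|\,\|y\|-\big(\sqrt{\alpha\xi(q)}\pm\sqrt{q\xi'(q)}\big)\Big|\le C\zeta/\|y\|,$$

*where $C$ is bounded on compact sets of easy $q$.*

*Proof.* Put $A=D\Psi(x)$, $B=\Phi(x,\cdot)$ and $J=D_x\Phi(x,y)$. By (2.5),

$$y=\Psi(x)-B^*x,\qquad\nabla f_\infty(x)=A^*y-By-J^*x.\tag{3.1}$$

Let $v\perp x$ and $v'\perp y$ be unit vectors. Differentiating (2.4) shows that $By$, $Jv$ and $Bv'$ are mutually orthogonal, with norms $\sqrt{\xi'}\|y\|$, $\sqrt{\xi''}\|y\|$ and $\sqrt{\xi'}$. Likewise, $Av\perp\Psi(x)$ and $\|Av\|=\sqrt{\alpha\xi'}$.

Let $s$ be the sine of the angle between $x$ and $By$, and let $t$ be the sine of the angle between $y$ and $\Psi(x)$. Let $\sqrt q\,s_1$ and $\sqrt q\,s_2$ be the norms of the projections of $x$ onto $J(x^\perp)$ and $B(y^\perp)$. Then $s_1^2+s_2^2\le s^2$.

Projecting the first equation of (3.1) onto $y^\perp$ gives $\sqrt{\alpha\xi}\,t=\sqrt{q\xi'}\,s_2$. Projecting the second onto $x^\perp$ gives

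$$\sqrt{\xi'}\,s\le\frac\zeta{\|y\|}+\sqrt{\alpha\xi'}\,t+\sqrt{q\xi''}\,s_1\le\frac\zeta{\|y\|}+\sqrt{\xi'\chi(q)}\,s.$$

Since $\chi(q)<1$, both $s$ and $t$ are at most $C\zeta/\|y\|$. Finally, (2.5) gives $\|y\|=\pm\sqrt{\alpha\xi(1-t^2)}\pm\sqrt{q\xi'(1-s^2)}$. The claim follows because $\|y\|>0$ and $\alpha\xi>q\xi'$. □

### 3.2 Products of Hessians – the "Hard Case"

At the remaining radii we need curvature. In Section 4 the Hessians along the iterates will take the following form. Let $\mathcal X'$ and $\mathcal Y'$ be Hilbert spaces, and let $g\in\mathcal X'$ be a unit vector. For $t\ge0$, let $J_t:\mathcal X'\to\mathcal X'$, $A_t:\mathcal X'\to\mathcal Y'$ and $B_t:\mathcal Y'\to\mathcal X'$ be operators such that, for all $s$ and $t$,

$$J_t^*J_s,\ A_t^*A_s,\ B_t^*B_s\in\mathbb RI,\qquad J_t^*B_s=0,\qquad J_t^*g=0,\qquad B_t^*g=0.\tag{3.2}$$

Assume that $J_t^*J_t=\sigma_t^2I$, $B_t^*B_t=\beta_tI$ and $A_t^*A_t=\alpha\beta_tI$. Put

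$$M_t:=J_t+J_t^*-(A_t^*-B_t)(A_t-B_t^*),\tag{3.3}$$

$$\delta_t:=\|J_{t+1}-J_t\|^2+\|A_{t+1}-A_t\|^2+\|B_{t+1}-B_t\|^2+|\sigma_{t+1}-\sigma_t|+|\beta_{t+1}-\beta_t|.$$

The operator increments enter $\delta_t$ squared. This is essential, since a descent method controls only the sum of its squared step lengths.

**Theorem 3.2 ("hard case").** *For all $a>0$ and $\varepsilon\in(0,1)$ there are $\delta,c>0$ with the following property. If $\sigma_t,\beta_t\in[a,1/20]$ for all $t$ and $\sum_t\delta_t<\delta$, then $v_j:=(I+M_{j-1})\cdots(I+M_0)g$ satisfies*

$$\|v_j\|\ge c\,(1-\varepsilon)^j\big(1+\mu(\sigma_0^2,\beta_0)\big)^j\qquad\text{for all }j\ge0.$$

*Proof.* By compactness, we may assume that $(\sigma_0,\beta_0)$ is within $\delta$ of a fixed pair $(\sigma,\beta)$. Put $z_*=1+\mu(\sigma^2,\beta)$, and extend the data as constants to $t<0$.

For every $v$ and every $w>0$,

$$2\langle v,J_tv\rangle\le w\|J_t^*v\|^2+\frac{\sigma_t^2}w\|v\|^2,\qquad-\|A_tv-B_t^*v\|^2\le\frac w{\beta_t}\|B_t^*v\|^2-\frac{\alpha\beta_tw}{w+\beta_t}\|v\|^2,$$

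where in the first inequality $J_t^*v$ on the right is to be taken normalized, that is, as $\sigma_t^{-1}J_t^*v$. By (3.2), $\sigma_t^{-2}\|J_t^*v\|^2+\beta_t^{-1}\|B_t^*v\|^2\le\|v\|^2$. Adding the two inequalities, and using also $\|M_t\|\le2\sigma_t+4\beta_t$, we get

$$-\tfrac3{10}I\preceq M_t\preceq\mu(\sigma_t^2,\beta_t)I.$$

*Step 1: an orthogonal expansion.* We work with sequences indexed by $t\in\mathbb Z$. The operators $J,A,B$ act pointwise in $t$, and scalar matrices $R(t,s)$ act on the index. By (3.2), $J^*RJ$, $A^*RA$ and $B^*RB$ are again scalar matrices. Let $(\partial v)_t=v_{t+1}-v_t$. The equations

$$N=(I+B^*RB)^{-1},\qquad(\partial-J^*RJ+A^*NA)R=I\tag{3.4}$$

determine recursively a strictly lower triangular $R$ and a lower triangular $N$. Their $(t,s)$ entries depend only on the data in $[s,t]$. Put $\mathcal T=R(J+BNA)$ and $v^0_t=R(t,-1)g$. We claim that

$$v=\sum_{j\ge0}\mathcal T^jv^0.\tag{3.5}$$

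The $j$th term vanishes for $t<j$, so the sum $\tilde v$ is well defined, and $\tilde v_0=g$. With $y=NA\tilde v$ we have $\tilde v=v^0+RJ\tilde v+RBy$. Hence $J^*\tilde v=J^*RJ\tilde v$ and $B^*\tilde v=B^*RBy$, and the latter gives $(A-B^*)\tilde v=y$. By (3.4), for $t\ge0$,

$$\partial\tilde v=J^*\tilde v-A^*y+J\tilde v+By=M\tilde v.$$

This proves (3.5).

The vector $(\mathcal T^jv^0)_t$ is a combination of words of length $j$ in the letters $J_s$ and $B_sA_{s'}$, applied to $g$. By (3.2), words of different lengths give orthogonal vectors. Thus

$$\|(\mathcal T^jv^0)_t\|\le\|v_t\|.\tag{3.6}$$

*Step 2: constant data.* If the data are constant with parameters $(\sigma,\beta)$, then $R$ and $N$ are convolutions. By Step 1, the generating function $\sum_lR(l,0)z^{-l}$ equals $\Gamma(z)=\langle g,(z-I-M)^{-1}g\rangle$, and that of $N$ is $1/(1+\beta\Gamma)$. Define

$$p_1=\sigma\Gamma,\qquad p_2=\frac{\sqrt\alpha\,\beta\Gamma}{1+\beta\Gamma}=\sqrt\alpha\,\beta\,\langle g,(z-I-M+\beta gg^*)^{-1}g\rangle.$$

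Both $I+M$ and $I+M-\beta gg^*$ lie between $\frac12I$ and $z_*I$. So for $l\ge1$, the coefficients of $z^{-l}$ in $p_1$ and $p_2$ are positive and $O(z_*^l)$. Those of $N$ are also $O(z_*^l)$.

Let $H(w)$ be the strictly convex function minimized in (2.1), with $s=\sigma^2$. For real $z>z_*$, (3.4) says that $w=1/\Gamma(z)$ solves $H(w)=z-1$. Since $w$ increases with $z$, it lies to the right of the minimizer of $H$ and tends to it as $z\downarrow z_*$. Consequently

$$\rho(z):=p_1(z)^2+p_2(z)^2=1-H'(w)$$

is less than $1$ and tends to $1$ as $z\downarrow z_*$. Fix $z>z_1>z_*$ with $\rho(z)>1-\varepsilon$.

*Step 3: freezing the data.* Let $\mathcal I$ be a finite interval and let $\Delta=\sum_{t\in\mathcal I}\delta_t$. Denote by bars the quantities obtained by freezing the data at some time in $\mathcal I$. Since the spaces are real, $J_t^*J_s=\frac12(\sigma_t^2+\sigma_s^2-\|J_t-J_s\|^2)$. Also $\|J_t-J_s\|^2\le|t-s|\Delta$ on $\mathcal I$. Hence

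$$J_t^*J_s=\bar\sigma^2+O\big((1+|t-s|)\Delta\big),\qquad s,t\in\mathcal I,\tag{3.7}$$

and similarly for $A$ and $B$. We claim that for small $\delta$,

$$|R(t,s)-\bar R(t,s)|+|N(t,s)-\bar N(t,s)|\le Cz_1^{t-s}\Delta,\qquad s\le t\text{ in }\mathcal I.\tag{3.8}$$

To prove this, restrict all matrices to $\mathcal I$, and use the operator norm induced by $(\sum_tz_1^{-2t}\|v_t\|^2)^{1/2}$. Let

$$\Sigma(S)=J^*SJ-A^*(I+B^*SB)^{-1}A,\qquad\bar\Sigma=\bar\sigma^2\bar R-\alpha\bar\beta\bar N.$$

By (3.4), $R$ is the unique strictly lower triangular fixed point of

$$S\mapsto\bar R+\bar R(\Sigma(S)-\bar\Sigma)S.$$

The weighted entries of $\bar R$ and $\bar N$ decay exponentially, so (3.7) gives $\Sigma(\bar R)-\bar\Sigma=O(\Delta)$. The map therefore moves $\bar R$ by $O(\Delta)$. Its second derivative is bounded near $\bar R$, and up to $O(\Delta)$ its derivative at $\bar R$ is

$$S\mapsto\bar RJ^*SJ\bar R+\bar RA^*\bar NB^*SB\bar NA\bar R.$$

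Commuting $\bar R$ with $A$ or $A^*$ costs $O(\sqrt\Delta)$. By Step 2, the derivative thus has norm at most $\rho(z_1)+o(1)<1$ as $\delta\to0$. The contraction principle gives $R-\bar R=O(\Delta)$, and then $N-\bar N=O(\Delta)$. This implies (3.8).

*Step 4: a convex weight.* From now on, $p_i$ denotes the convolution on $\ell^2(\mathbb Z)$ with symbol $\omega\mapsto p_i(ze^{\mathrm i\omega})$. Let $X$ be multiplication by the time index. Then $\dot p_i:=Xp_i-p_iX$ is also a convolution. Put

$$P_0=\sum_ip_i^*p_i,\qquad W=2\Big(\sum_ip_i^*\dot p_i\Big)\Big(\sum_ip_i^*\dot p_i\Big)^*.$$

Because the coefficients are positive, the symbol of $P_0$ has its strict maximum $\rho(z)$ at $\omega=0$, and the symbol of $W$ is positive there. We can therefore fix $\gamma\in(1-\varepsilon,\rho(z))$ and $C_0,c_0>0$ such that

$$C_0(P_0-\gamma)^2+W\succeq c_0I.\tag{3.9}$$

Let $\theta>0$ be small and take $\delta\le\theta^3/3$. Enlarge $\delta_0$ slightly if necessary, so that it is positive, and set $d_t=\theta^{-1}\sum_s\delta_se^{-\theta|t-s|}$. Then

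$$\delta_t\le\theta d_t,\qquad d_s\le e^{\theta|t-s|}d_t,\qquad\sum_td_t\le\theta.\tag{3.10}$$

Choose $\phi$ with $\phi_0=0$, with $\phi_{t+1}-2\phi_t+\phi_{t-1}=d_t$, and with all slopes in $[-\log z,-\log z+\theta]$. The operator $\mathcal V=e^\phi\mathcal Te^{-\phi}$ is bounded on $\ell^2(\mathbb Z;\mathcal X')$. By (3.2), $P=\mathcal V^*\mathcal V$ and $Q=(\mathcal V^*)^2\mathcal V^2-P^2$ are scalar matrices. We claim that

$$P(t,s)=P_0(t,s)+O(\theta e^{-c|t-s|}),\qquad Q(t,s)=d_t\big[W(t,s)+O(\theta e^{-c|t-s|})\big],\tag{3.11}$$

with constants independent of $\theta$.

Each of these entries is a sum over a bounded number of intermediate times. A summand is a product of scalars such as those in (3.7), and of entries of $e^\phi Re^{-\phi}$ and $e^\phi Ne^{-\phi}$ that form a chain from $t$ to $s$. If its times span an interval of $l$ points, it is $O(e^{-cl})$.

Freeze the data at $t$, and put $\kappa=(\phi_{t+1}-\phi_{t-1})/2$. On that interval, (3.10) gives $\Delta\le\theta d_tle^{\theta l}$ and

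$$e^{\pm(\phi_{t'}-\phi_t-\kappa(t'-t))}=1\pm\tfrac12d_t(t'-t)^2+O(\theta d_tl^3e^{3\theta l}).$$

By (3.7) and (3.8), freezing and expanding to first order in $d_t$ changes a summand by $O(\theta d_tl^Ce^{(C\theta-c)l})$. These errors add up to $O(\theta d_te^{-c|t-s|})$.

It remains to evaluate the frozen expression. For this computation, let $p_i$ and $P_0$ have the parameters $(\sigma_t,\beta_t,e^{-\kappa})$, center $X$ at $t$, and write $\Lambda(S)=\sum_ip_i^*Sp_i$. With $\psi=d_tX^2/2$, we must expand

$$P=e^{-\psi}\Lambda(e^{2\psi})e^{-\psi},\qquad Q=e^{-\psi}\big[\Lambda^2(e^{2\psi})-\Lambda(e^{2\psi})e^{-2\psi}\Lambda(e^{2\psi})\big]e^{-\psi}$$

formally in $d_t$. The terms of order zero are $P_0$ and $0$. Since convolutions commute, the coefficient of $d_t$ in $Q$ is

$$\Lambda^2(X^2)-\Lambda(X^2)P_0-P_0\Lambda(X^2)+P_0X^2P_0=\sum_{i,j}p_i^*\big[p_j^*,[X^2,p_i]\big]p_j=2\sum_{i,j}p_i^*\dot p_i\dot p_j^*p_j=W.$$

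Returning to the parameters $(\sigma,\beta,z)$ changes the entries of $P_0$ and $W$ by $O(\theta e^{-c|t-s|})$. This proves (3.11).

*Step 5: conclusion.* By (3.10), (3.11) and Schur's test,

$$d^{1/2}Pd^{-1/2}=P_0+O(\theta),\qquad d^{-1/2}Qd^{-1/2}=W+O(\theta)$$

in operator norm. For small $\theta$ we also have $C_0d_t\le1$. Hence, for every $y\in\ell^2(\mathbb Z;\mathcal X')$ and $\tilde y=d^{1/2}y$,

$$\begin{aligned}\|\mathcal V^2y\|^2-2\gamma\|\mathcal Vy\|^2+\gamma^2\|y\|^2&=\|(P-\gamma)y\|^2+\langle y,Qy\rangle\\&\ge C_0\|(P_0-\gamma)\tilde y\|^2+\langle\tilde y,W\tilde y\rangle-C\theta\|\tilde y\|^2\ \ge\ 0,\end{aligned}$$

by (3.9). The sequence $b_j=\gamma^{-j}\|\mathcal V^je^\phi v^0\|^2$ is therefore convex.

For fixed $j$, freezing as in Step 4 shows that $b_j$ tends to its value for constant data as $\theta\to0$, uniformly in the data. That value is $\gamma^{-j}\langle b,P_0^jb\rangle$ for a fixed nonzero summable sequence $b\ge0$. It tends to infinity with $j$, since $\gamma<\rho(z)$. So there is a $j_0$ with $b_{j_0+1}>b_{j_0}>1$ for all small $\theta$, and convexity gives $b_j\ge1$ for all $j\ge j_0$.

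For small $\theta$ we have $\|I+M_t\|\le z_1<ze^{-\theta}$. Thus (3.6) yields

$$\gamma^j\le\sum_{t\ge j}e^{2\phi_t}\|v_t\|^2\le\|v_j\|^2\sum_{t\ge j}(ze^{-\theta})^{-2t}z_1^{2(t-j)}\le Cz_1^{-2j}\|v_j\|^2.$$

Since $z_1\ge1+\mu(\sigma_0^2,\beta_0)$ for small $\delta$, this proves the theorem for $j\ge j_0$. For $j<j_0$, use $\|v_j\|\ge2^{-j}$. □

## 4 The Projected Gradient Method with a Growing Radius

### 4.1 Definition and Main Result

> **Projected Gradient Method with a Growing Radius**
>
> Choose $h>0$, $K\ge2$ and a unit vector $x^1$. For $k=1,\dots,K-1$, set
>
> $$r_k=\frac{\log k}{\log K},\qquad x^{k+1}=\frac{x^k-h\nabla f(r_kx^k)}{\|x^k-h\nabla f(r_kx^k)\|}.$$
>
> Return $x^K$.

Iteration $k$ is a projected gradient step of size $hr_k$ on the sphere of radius $r_k$, and $r_K=1$. As in [2], the new iterate lies in the cone generated by the current iterate and the negative gradient. Both starting points of [2] also play a role: the first gradient is evaluated at zero, and $x^1$ is a generic direction.

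**Theorem 4.1 (convergence to the threshold).** *Consider problem (LS) with $m/n\to\alpha\in(0,1]$. There is an $h_0=h_0(\xi)>0$ with the following property. For all $h\in(0,h_0]$ and $\varepsilon>0$ there is a $K_0$ such that, for every fixed $K\ge K_0$ and every unit vector $x^1$ independent of $F$,*

$$\lim_{n\to\infty}\mathbb P\Big(\big|\,\|F(x^K)\|^2-u(1)\big|\le\varepsilon\Big)=1.$$

*In particular, if $u(1)=0$, then $x^K$ is an $\varepsilon$-optimal solution of (LS) with probability tending to one.*

By Theorem 2.2, no span method with a bounded number of rounds improves on this value.

We choose $h_0$ so that on the unit ball of $\mathcal X$,

$$h_0\|\nabla f_\infty\|\le\tfrac12,\quad h_0\|\nabla^2f_\infty\|\le\tfrac12,\quad h_0\sqrt{\xi''(1)}\,\|F_\infty\|\le\tfrac1{20},\quad h_0\xi'(1)\le\tfrac1{20}.$$

Let $\mathcal X_0$ have the orthonormal basis $x^1,g$, and let $U$ send $x^1$ to the actual starting point. By Lemma 2.1(a), the run takes place in $U\mathcal X_K$ and coincides with the run for $f(U\,\cdot)$ on $\mathcal X_K$. By Lemma 2.1(b) and continuity, its final residual converges in probability to that of the run for $f_\infty$.

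**From now on, $x^k$ denotes the deterministic run for $f_\infty$.** Constants may depend on $\xi$, $\alpha$ and $h$. Put

$$E_k=\|F_\infty(r_kx^k)\|^2,\qquad\lambda_k=-\langle\nabla f_\infty(r_kx^k),x^k\rangle,\qquad\mu_k=\mu\big(E_k\xi''(r_k^2),\xi'(r_k^2)\big),$$

$$\eta_k=\|x^{k+1}-x^k\|,\qquad\nu_k=\|x^k-h\nabla f_\infty(r_kx^k)\|\in[\tfrac12,\tfrac32].$$

In view of Theorem 2.2, it remains to prove that $\limsup_{K\to\infty}E_K\le u(1)$.

Since $x^{k+1}$ is a nearest point of the sphere, $\langle\nabla f_\infty(r_kx^k),x^{k+1}-x^k\rangle\le-\eta_k^2/(2h)$. Taylor's formula then gives

$$E_{k+1}\le E_k-\frac{r_k\eta_k^2}{2h}-2\lambda_{k+1}(r_{k+1}-r_k)+C(r_{k+1}-r_k)^2.\tag{4.1}$$

Summing, and using $r_k\ge\log2/\log K$ for $k\ge2$, we obtain

$$\sum_kr_k\eta_k^2\le C,\qquad\sum_k|E_{k+1}-E_k|\le C,\qquad\sum_k\eta_k^2\le C\log K.\tag{4.2}$$

### 4.2 Sensitivity to the Starting Point

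The rotations of the plane $\mathcal X_0$ extend to isometries of all the spaces $\mathcal X_k$ and $\mathcal Y_k$, and these commute with $\Psi$ and $\Phi$. Write them as $e^{\omega\mathcal G}$, where $\mathcal G$ is skew-symmetric and $\mathcal Gx^1=g$. The run started from $x^1\cos\omega+g\sin\omega$ is then $e^{\omega\mathcal G}x^k$. Thus $\mathcal Gx^k$ is the derivative of $x^k$ with respect to the starting point in the direction $g$.

**Lemma 4.2.** *For every $\varepsilon>0$ there is a $C_\varepsilon$ such that*

$$\log\|\mathcal Gx^T\|\le\varepsilon T+C_\varepsilon\sum_{k<T}\eta_k^2,\qquad1\le T\le K.$$

*Proof.* Fix an integer $L\ge2$ with $(\log4)/L\le\varepsilon$. At unit vectors, the iteration map has first derivative of norm at most $3$, and its higher derivatives are bounded uniformly in $k$ and $K$. For $\varrho\in(0,1)$ put

$$b_k=\max_{1\le j\le L}\big(\|\mathcal G^jx^k\|/\varrho\big)^{1/j},$$

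so that $b_1=1/\varrho$. Differentiate the iteration $j\le L$ times in $\omega$. Every term of the chain rule except the linear one contains at least two derivatives of the curve. Hence

$$\|\mathcal G^jx^{k+1}\|\le(3\varrho+C_L\varrho^2)b_k^j\le4\varrho b_k^j\tag{4.3}$$

once $\varrho$ is small. In particular, $b_{k+1}\le4b_k$.

The spectral theorem and Hölder's inequality give $\|\mathcal G^jv\|\le\|v\|^{1-j/L}\|\mathcal G^Lv\|^{j/L}$. Apply this to $v=x^{k+1}-x^k$. For $j<L$ and $\eta_k\le\varrho$ we get

$$\|\mathcal G^jx^{k+1}\|\le\varrho b_k^j\big(1+5(\eta_k/\varrho)^{1/L}\big).$$

Together with (4.3) for $j=L$, this shows that $b_{k+1}\le4^{1/L}b_k$ whenever $\eta_k\le\eta$, for some $\eta=\eta(L)>0$. At most $\eta^{-2}\sum_{k<T}\eta_k^2$ steps violate this condition. Since $\|\mathcal Gx^T\|\le\varrho b_T$, the lemma follows. □

We next compute the sensitivity. The spaces $\mathcal X$ and $\mathcal Y$ are graded orthogonally by the number of occurrences of $g$ in a tensor. The iterates and their residuals have grade zero. Let $\mathcal X'$ and $\mathcal Y'$ be the subspaces of grade one. With $x=r_kx^k$ and $y=F_\infty(x)$, consider the following operators, restricted to these subspaces:

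$$J_k=hr_kD_x\Phi(x,y),\qquad A_k=\sqrt{hr_k}\,D\Psi(x),\qquad B_k=\sqrt{hr_k}\,\Phi(x,\cdot).$$

Differentiating (2.4) shows that they satisfy (3.2), with $A_k^*A_l$ and $\alpha B_k^*B_l$ equal as scalars, and with

$$\sigma_k=hr_k\sqrt{E_k\xi''(r_k^2)},\qquad\beta_k=hr_k\xi'(r_k^2),\qquad\mu(\sigma_k^2,\beta_k)=hr_k\mu_k.$$

**Lemma 4.3.** *Let $M_k$ be given by (3.3). For $1\le T_0\le T\le K$,*

$$\|\mathcal Gx^T\|\prod_{k<T}\nu_k\ge2^{-T_0}\,\|(I+M_{T-1})\cdots(I+M_{T_0})g\|.$$

*Proof.* Differentiate (2.5) in a direction $v\in\mathcal X'$. Every term that pairs a vector of grade zero with a tensor of positive grade vanishes. What remains is $-hr_k\nabla^2f_\infty(r_kx^k)v=M_kv$. Also, $\mathcal X'$ is orthogonal to $x^{k+1}$, so the derivative of the normalization acts on $\mathcal X'$ as division by $\nu_k$. Hence

$$\Big(\prod_{k<T}\nu_k\Big)\mathcal Gx^T=\Pi_1\Pi_0g,$$

where $\Pi_0$ and $\Pi_1$ are the ordered products of $I+M_k$ over $k<T_0$ and over $T_0\le k<T$.

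The functional $\tau(S)=\langle g,Sg\rangle$ is a trace on the algebra generated by the $M_k$. Indeed, by (3.2), $\tau(M_{k_1}\cdots M_{k_l})$ is a sum over noncrossing pairings of the factors $J+J^*$, $A-B^*$ and $A^*-B$. Each pair contributes the symmetric scalar $J_k^*J_{k'}$ or $B_k^*B_{k'}$. Each region between the chords that corresponds to $\mathcal Y'$ contributes a factor $\alpha$. This description is invariant under cyclic shifts.

Since $I+M_k\succeq\frac12I$, we conclude that

$$\|\Pi_1\Pi_0g\|^2=\tau(\Pi_1\Pi_0\Pi_0^*\Pi_1^*)\ge4^{-T_0}\tau(\Pi_1\Pi_1^*)=4^{-T_0}\|\Pi_1g\|^2.\qquad\square$$

### 4.3 The Second-Order Condition Holds on Average

The Lagrange multiplier at $r_kx^k$ is $\lambda_k/r_k$, and $-\mu_k$ is the bottom of the spectrum of the Hessian on $\mathcal X'$. So $\lambda_k\ge r_k\mu_k$ is the analogue of the condition $A+\lambda I\succeq0$ for the trust region subproblem. We prove it in an averaged form, which is enough to control the residual.

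**Theorem 4.4.** *As $K\to\infty$, uniformly over $1\le k\le l\le K$,*

$$E_l-E_k\le-\sum_{T=k}^{l-1}\mu_T\,(r_{T+1}^2-r_T^2)+o(1).$$

*Proof.* Fix $\varepsilon\in(0,1/2)$, and then $\delta'>0$ small in terms of $\varepsilon$. Constants denoted by $C$ do not depend on $\varepsilon$. Put

$$s_k=\eta_k^2+|E_{k+1}-E_k|+r_{k+1}-r_k,\qquad\bar\lambda_T=\frac1T\sum_{k\le T}\lambda_k,\qquad T_0=\lceil\varepsilon T\rceil.$$

Call $T$ *good* if $T\ge K^\varepsilon$ and $\sum_{T_0\le k<T}s_k\le\delta'$.

For large $K$ and $T\ge K^\varepsilon$, we have $r_k\ge\varepsilon/2$ on the window $[T_0,T]$. By (4.2), the sum of $s_k$ over all $k$ with $r_k\ge\varepsilon/2$ is at most $C/\varepsilon$. Moreover, $\sum_{k<T\le k/\varepsilon}1/T\le\log(1/\varepsilon)$. Markov's inequality therefore gives

$$\sum_{T\text{ not good}}\frac1T\le\varepsilon\log K+O_\varepsilon(1).\tag{4.4}$$

We claim that for large $K$ and every good $T$,

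$$\bar\lambda_T\ge r_T\mu_T-C\varepsilon.\tag{4.5}$$

There are two cases.

(i) $E_T<\varepsilon^2$. Then $E_k\le2\varepsilon^2$ on the window. Both $|\lambda_k|$ and $\mu_k$ are at most $C\sqrt{E_k}$, and (4.5) follows.

(ii) $E_T\ge\varepsilon^2$. Then $E_k\ge\varepsilon^2/2$ on the window. So $\sigma_k$ and $\beta_k$ are bounded below there in terms of $\varepsilon$, and $\delta_k\le C_\varepsilon s_k$. For small $\delta'$, Theorem 3.2 applies to the data of the window, continued as constants after $T$. With Lemma 4.3 and the continuity of $\mu$, it gives

$$\log\|\mathcal Gx^T\|+\sum_{k<T}\log\nu_k\ge T\log(1+hr_T\mu_T)-C\varepsilon T.$$

On the other hand, $\sum_k\eta_k^2\le C\log K=o(T)$, so Lemma 4.2 gives $\log\|\mathcal Gx^T\|\le2\varepsilon T$. By Jensen's inequality, the average of $\nu_k$ over $k<T$ is at least $1+hr_T\mu_T-C\varepsilon$. Finally,

$$1+h\lambda_k=\nu_k\langle x^{k+1},x^k\rangle=\nu_k(1-\eta_k^2/2),$$

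and (4.5) follows.

To finish, sum (4.1), using

$$r_T-r_{T-1}=\frac{T^{-1}+O(T^{-2})}{\log K},\qquad\frac{\lambda_T}T=\bar\lambda_T-\bar\lambda_{T-1}+\frac{\bar\lambda_{T-1}}T.$$

Since the $\lambda_T$ are bounded, this gives

$$E_l-E_k\le-\frac2{\log K}\sum_{T=k}^{l-1}\frac{\bar\lambda_T}{T+1}+o(1).$$

By (4.4) and (4.5), the right-hand side is at most $-\sum_{T=k}^{l-1}\mu_T(r_{T+1}^2-r_T^2)+C\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. □

### 4.4 Convergence to the Threshold

*Proof of Theorem 4.1.* Consider the step function of $q\in[0,1]$ that equals $E_k$ on $[r_k^2,r_{k+1}^2)$ and $E_K$ at $q=1$. By (4.2) and Helly's theorem, every sequence $K\to\infty$ has a subsequence along which these functions converge pointwise to some $E$. It suffices to show that $E(1)\le u(1)$.

We have $E(0)=\alpha\xi_0$. By Theorem 4.4 and dominated convergence,

$$E(q')-E(q)\le-\int_q^{q'}\mu(E\xi'',\xi'),\qquad0\le q\le q'\le1.\tag{4.6}$$

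In particular, $E$ is nonincreasing.

We first show that $E(q_*)\le u(q_*)$. This is clear if $q_*=0$. Otherwise, fix $0<q<q'<q_*$. By (4.2), we can choose $k=k(K)$ with $r_k^2\in[q,q']$ and $\eta_k\to0$. The component of $\nabla f_\infty(r_kx^k)$ orthogonal to $x^k$ has norm at most $\nu_k\eta_k/h$, which tends to zero.

By Theorem 3.1, along a further subsequence, either $E_k\to0$ or

$$\sqrt{E_k}=\sqrt{\alpha\xi(r_k^2)}\pm\sqrt{r_k^2\xi'(r_k^2)}+o(1).$$

The plus sign is impossible, because Theorem 4.4 gives $E_k\le\alpha\xi_0+o(1)$. Hence $E_k\le u(r_k^2)+o(1)$, and Theorem 4.4 yields $E(q_*)\le\max_{[q,q']}u$. Letting $q\uparrow q_*$ proves the claim.

Now let $q_1$ be the supremum of those $q\in[q_*,1]$ for which $E(q)\le u(q)$. Since $E$ is nonincreasing and $u$ is continuous, $E(q_1)\le u(q_1)$. On $(q_1,1]$ we have $E>u$. By (4.6), the monotonicity of $\mu$, and (2.3),

$$E(1)\le u(q_1)-\int_{q_1}^1\mu(u\xi'',\xi')=u(1).\qquad\square$$

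## References

[1] Mohsen Bayati and Andrea Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 57(2):764–785, 2011.

[2] Amir Beck and Yakov Vaisbourd. Globally solving the trust region subproblem using simple first-order methods. *SIAM J. Optim.*, 28(3):1951–1967, 2018.

[3] Yair Carmon and John C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Rev.*, 62(2):395–436, 2020.

[4] Leticia F. Cugliandolo and Jorge Kurchan. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. *Phys. Rev. Lett.*, 71:173–176, 1993.

[5] Simon S. Du, Chi Jin, Jason D. Lee, Michael I. Jordan, Barnabás Póczos, and Aarti Singh. Gradient descent can take exponential time to escape saddle points. In *NeurIPS*, 2017.

[6] Lars Hörmander. *The Analysis of Linear Partial Differential Operators IV*. Springer, 1985.

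[7] Chi Jin, Rong Ge, Praneeth Netrapalli, Sham M. Kakade, and Michael I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

[8] Chris Jones and Lucas Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.

[9] Jason D. Lee, Max Simchowitz, Michael I. Jordan, and Benjamin Recht. Gradient descent only converges to minimizers. In *COLT*, 2016.

[10] Andrea Montanari and Eliran Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.

[11] Andrea Montanari and Eliran Subag. Tight Lipschitz hardness for solving random polynomial equations. arXiv:2611.28390, 2026.

[12] Andrea Montanari and Pierfrancesco Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269, 2025.

[13] Mark Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. arXiv:2305.07956, 2023.

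[14] Eliran Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 74(5):1021–1044, 2021.

[15] Hale F. Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegö. *Adv. Math.*, 54(1):67–82, 1984.

[16] Dan V. Voiculescu, Kenneth J. Dykema, and Alexandru Nica. *Free Random Variables*. American Mathematical Society, 1992.

[17] Yosef Yomdin. Volume growth and entropy. *Israel J. Math.*, 57(3):285–300, 1987.
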